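\documentclass[11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\LL}{\mathcal L}
\newcommand{\Lip}{\mathrm{Lip}_0}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A jump at $s=1/4$ in the regularization-uniform convergence rate for optimal control of the fractional Laplace equation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which finite element rates for box-constrained optimal control of the spectral fractional Laplacian $(-\Delta)^s$ hold uniformly in the regularization parameter $\mu\in[0,1]$. The domain is a convex polygon or polyhedron, the meshes are quasi-uniform, the bounds satisfy $a<0<b$, and the target vanishes on the boundary and has a Lipschitz Laplacian. Nothing is assumed about the active sets.

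For the variational discretization based on the Balakrishnan formula, the state converges in $L^2$, uniformly in $\mu$, with order $3/2$ if $s<1/4$ and with order $1/2+2s$ if $1/4<s<3/8$. Examples show that both orders are sharp. Hence the uniform rate falls from $3/2$ to almost $1$ when $s$ passes $1/4$. Below this value the optimal controls are H\"older continuous uniformly in $\mu$. For $1/4<s<1/2$ their variation stays bounded, but they can develop jumps.
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$, $n\in\{2,3\}$, be a bounded convex polygon or polyhedron with boundary $\Gamma$, and let $A=-\Delta$ with domain $H^2(\Omega)\cap H^1_0(\Omega)$. Given a target $u_d$, a parameter $\mu\ge0$ and an order $s$, we minimize
\begin{equation}\label{eq:J}
J(u,z)=\frac12\|u-u_d\|_{L^2(\Omega)}^2+\frac\mu2\|z\|_{L^2(\Omega)}^2
\end{equation}
under the \emph{state equation} and the \emph{control constraints}
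\begin{equation}\label{eq:state}
A^su=z,\qquad z\in Z_{ad}:=\{v\in L^2(\Omega):a\le v\le b\text{ a.e.}\}.
\end{equation}

Antil and Ot\'arola \cite{AO} analyzed this problem by means of the Caffarelli--Silvestre extension; see also \cite{Ot}. Dohr, Kahle, Rogovs and Swierczynski \cite{DKRS} used the discrete Balakrishnan formula of \cite{BP} instead. For fixed $\mu>0$ they showed that the optimal control lies in $H^{3/2-\varepsilon}(\Omega)$. They deduced that the variational discretization \cite{Hi} converges in $L^2(\Omega)$ with order $\min(2,3/2+2s-\varepsilon)$. This order increases with $s$ and equals two for $s>1/4$.

The regularity result in \cite{DKRS} comes from a bootstrap. Each step gains $4s$ derivatives and costs a factor $1/\mu$, so eight steps are needed for the value $s=0.05$ used in the experiments there. We therefore ask what remains of the exponent $3/2$ and the threshold $1/4$ when the constants may not depend on $\mu$.

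Both remain, but the favourable side of the threshold changes. We work under Assumption~\ref{ass}, which is stronger than the hypotheses of \cite{DKRS}: $a<0<b$, $u_d\in H^1_0(\Omega)$, and $\Delta u_d$ is Lipschitz. For the variational discretization on quasi-uniform meshes and all $\mu\in[0,1]$ we prove
\begin{equation}\label{eq:main}
\|\bar u-\bar u_h\|_{L^2(\Omega)}+\sqrt\mu\,\|\bar z-\bar z_h\|_{L^2(\Omega)}\le c
\begin{cases}
\dfrac{h^{3/2+2s}}{h^{2s}+\sqrt\mu}, & 0<s<\frac14,\\[2ex]
h^{\min(1/2+2s,\;2-2s-\varepsilon)}, & \frac14\le s<\frac12,
\end{cases}
\end{equation}
with $c$ independent of $\mu$ and $h$. The first line contains the rate of \cite{DKRS}, without $\varepsilon$ and with the constant $c\mu^{-1/2}$. It also contains the uniform rate $3/2$. Examples show that this uniform rate is sharp, and that no uniform rate above $1/2+2s$ is possible for $1/4<s<1/2$. Thus the best uniform rate is
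\[
\tfrac32\quad\text{for }0<s<\tfrac14,\qquad\qquad \tfrac12+2s\quad\text{for }\tfrac14<s<\tfrac38 .
\]
For piecewise constant controls and $s<1/4$ we obtain the uniform rate $1+2s$ for the state. Our upper and lower bounds do not meet for $s=1/4$ or $3/8\le s<1/2$, and we do not treat $s\ge1/2$.

For $s=1$, estimates that remain valid as $\mu\to0$ were obtained by Deckelnick and Hinze \cite{DH} and Wachsmuth \cite{Wa}, among others. Higher rates in that theory use a structural condition, typically a bound on the measure of the set where the adjoint state is small. Without such a condition, the usual argument bounds the state error by the square root of a finite element error and gives order one at best. In our setting the measure condition always fails for $s<1/4$. Indeed, by Theorem~\ref{thm:BV} the unregularized control is continuous and vanishes on $\Gamma$, so the adjoint state is zero near $\Gamma$.

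For $\mu=0$ the adjoint state solves a two-phase obstacle problem of order $4s$. The closest earlier work on this side is that of Allen, Lindgren and Petrosyan \cite{ALP}. For the local extension problem they proved that the phases separate if the order is at most one, and may touch otherwise. This is the same threshold. We need separation uniformly in $\mu$ and up to $\Gamma$, and prove it by a different argument. H\"older and weighted Sobolev estimates for the one-phase problem are given in \cite{Si,CSS,BNS}. Our semiconvexity step follows \cite{Si}, and the variation bound is in the spirit of the $L^1$ theory of \cite{BS}. The error analysis uses the idea of Falk \cite{Fa} and, for $s<1/4$, a positivity preserving interpolant like that of \cite{CN}.

Section~\ref{sec:reg} contains the regularity theory. In Section~\ref{sec:err} we treat the state equation, the variational discretization and the fully discrete scheme in turn. Section~\ref{sec:low} gives the examples.

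\section{Uniform regularity of optimal controls}\label{sec:reg}

\begin{assumption}\label{ass}
Throughout, $0<s<1/2$, $0\le\mu\le1$, $a<0<b$, and $u_d\in H^1_0(\Omega)$ satisfies $\Delta u_d\in W^{1,\infty}(\Omega)$.
\end{assumption}

Constants may depend on $\Omega,s,a,b,u_d$, on fixed exponents and on the quasi-uniformity of the meshes. They never depend on $\mu$ or $h$. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the $L^2$ norm and inner product, and set $S=A^{-s}$ and $\sigma=2s$. Functions on $\Omega$ are extended by zero. The space $\Lip$ consists of the Lipschitz functions on $\R^n$ that vanish outside $\Omega$, and $[v]$ is the Lipschitz constant of $v$.

Let $E_N$ be the spectral projection of $A$ for the interval $[N^2,\infty)$. For $r>0$ define
\[
\|v\|_{\B^r}:=\|v\|+\sup_{N\ge1}N^r\|E_Nv\| .
\]
This is the Besov space $B^r_{2,\infty}$ associated with $A$. Dyadic decomposition of the spectrum shows that $D(A^{r/2})\subset\B^r\subset D(A^{(r-\varepsilon)/2})$ and that $S:\B^r\to\B^{r+2s}$ is an isomorphism. It also gives
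\begin{equation}\label{eq:split}
\|E_{1/h}v\|+h^2\|A(v-E_{1/h}v)\|\le ch^r\|v\|_{\B^r},\qquad 0<r<2,\quad 0<h\le1 .
\end{equation}

Since $S$ is injective, problem \eqref{eq:J}--\eqref{eq:state} has a unique solution $(\bar u,\bar z)$ for each $\mu\ge0$. As $\mu\to0$, every weak accumulation point of the optimal controls solves the problem with $\mu=0$. The same holds for the discrete problems below. All upper bounds therefore extend to $\mu=0$ by lower semicontinuity, and \emph{we assume $\mu>0$ in their proofs}.

\subsection{The optimality system and the heat semigroup}

Let $w=S(u_d-\bar u)$ be the negative adjoint state and $\lambda=w-\mu\bar z$ the multiplier. The necessary and sufficient optimality condition is
\begin{equation}\label{eq:VI}
(\lambda,z-\bar z)\le0\qquad\text{for all }z\in Z_{ad},
\end{equation}
or equivalently $\bar z=\proj_{[a,b]}(w/\mu)$. In particular, $\bar z=b$ where $\lambda>0$ and $\bar z=a$ where $\lambda<0$. Put
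\[
f=A^su_d,\qquad R_\mu=(I+\mu A^\sigma)^{-1},\qquad \psi(\Lambda)=\frac{\Lambda^\sigma}{1+\mu\Lambda^\sigma},\qquad \Theta(v)=v-\proj_{[\mu a,\mu b]}(v).
\]
From $A^\sigma w=f-\bar z$ we obtain
\begin{equation}\label{eq:sys}
w=R_\mu(\mu f+\lambda),\qquad \lambda=\Theta(w),\qquad \bar z=R_\mu f-\psi(A)\lambda .
\end{equation}
Kato's formula for the resolvent of a fractional power \cite{Ka1} gives, for $\Lambda\ge0$,
\begin{equation}\label{eq:kato}
\frac1{1+\mu\Lambda^\sigma}=\mu\int_0^\infty e^{-t\Lambda}\omega_\mu(t)\,dt,\qquad
\psi(\Lambda)=\int_0^\infty(1-e^{-t\Lambda})\,\omega_\mu(t)\,dt,
\end{equation}
where
\[
\omega_\mu(t)=\frac{\sin\pi\sigma}{\pi}\int_0^\infty\frac{\nu^\sigma e^{-t\nu}\,d\nu}{1+2\mu\nu^\sigma\cos\pi\sigma+\mu^2\nu^{2\sigma}} .
\]
Thus $\mu\omega_\mu$ is a probability density. The denominator lies between $\sin^2\pi\sigma$ and $(1+\nu^\sigma)^2$, so there is a function $\omega_*$, independent of $\mu$, with
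\begin{equation}\label{eq:omega}
0<\omega_*(t)\le\omega_\mu(t)\le c\,t^{-1-\sigma}.
\end{equation}

We write $G_t$ for the heat semigroup on $\R^n$. The following facts are standard, and we include short proofs.

\begin{lemma}[heat semigroup]\label{lem:heat}\leavevmode
\begin{enumerate}
\item[(H1)] If $v\in\Lip$, then $[e^{-tA}v]\le[v]$ and $\|v-e^{-tA}v\|_{L^\infty}\le c\sqrt t\,[v]$.
\item[(H2)] If $v\in L^\infty(\Omega)$, then $e^{-tA}v\in\Lip$ and $[e^{-tA}v]\le c\,t^{-1/2}e^{-c_0t}\|v\|_{L^\infty}$, with $c_0>0$.
\item[(H3)] If $v\in\Lip$, then $\|\nabla e^{-tA}v\|_{L^1}\le\|\nabla v\|_{L^1}$.
\item[(H4)] If $H$ is a bounded solution of the heat equation in $B_\rho(x)\times(0,\infty)$ with zero initial values, then $|D_x^jH(x,t)|\le c_{j,\rho}\min(1,t)\sup|H|$ for all $j\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(H1) The distance $d$ to $\Gamma$ is concave in $\Omega$, hence superharmonic. Therefore $|e^{-tA}v|\le[v]d$. It follows that $|e^{-tA}v(x+y)-e^{-tA}v(x)|\le[v]|y|$ on the parabolic boundary of $(\Omega\cap(\Omega-y))\times(0,\infty)$, and the maximum principle gives the first claim. Next, $|G_tv-v|\le c\sqrt t\,[v]$ on $\R^n$, in particular on $\Gamma$. The maximum principle gives the same bound for $G_tv-e^{-tA}v$.

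(H2) Comparison with a supporting half-space gives $|e^{-tA}v|\le\min(1,d/\sqrt t)\|v\|_{L^\infty}$. The interior gradient estimate on a cylinder of radius $\frac12\min(d(x),\sqrt t)$ yields the factor $t^{-1/2}$. The exponential factor comes from the decay of the semigroup on $L^\infty(\Omega)$.

(H3) By the product formula of \cite{Ka2}, $(1_\Omega G_{t/j})^jv\to e^{-tA}v$ in $L^2$. Convolution with the heat kernel does not increase the total variation on $\R^n$. Neither does multiplication by $1_\Omega$. This follows from the coarea formula, since intersecting a set of finite measure with a convex set does not increase its perimeter. Lower semicontinuity finishes the proof.

(H4) Extended by zero to $t<0$, the function $H$ still solves the heat equation. Interior estimates bound $D_x^jH$ and $\partial_tD_x^jH$ at $x$.
\end{proof}

Since $s<1/2$, property (H2) shows that
\begin{equation}\label{eq:f}
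f=A^{s-1}(Au_d)=c_s\int_0^\infty t^{-s}e^{-tA}(Au_d)\,dt\in\Lip .
\end{equation}

\subsection{Bounded variation and H\"older continuity}

\begin{lemma}\label{lem:lip}
The multiplier belongs to $\Lip$, and $[\lambda]\le c$.
\end{lemma}

\begin{proof}
By (H2) there is $t_0$ such that $[e^{-tA}v]\le\frac12[v]$ for $t\ge t_0$ and $v\in\Lip$. Let $\kappa=\frac12\int_{t_0}^\infty\omega_*\,dt$. Then (H1) and \eqref{eq:kato} give $[R_\mu v]\le(1-\kappa\mu)[v]$. The function $\Theta$ is $1$-Lipschitz and $\Theta(0)=0$. Hence $v\mapsto\Theta(R_\mu(\mu f+v))$ is a strict contraction on $L^2(\Omega)$ that preserves the closed set $\{v\in\Lip:[v]\le[f]/\kappa\}$. By \eqref{eq:sys}, its fixed point is $\lambda$.
\end{proof}

\begin{theorem}[variation and continuity of the control]\label{thm:BV}
Under Assumption~\ref{ass}, the total variation of $\bar z$ on $\R^n$ is at most $\|\nabla A^su_d\|_{L^1}$, and
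\[
\|\bar z\|_{\B^{1/2}}+\|\bar u\|_{\B^{1/2+2s}}\le c .
\]
If $s<1/4$, then also $|\bar z(x)-\bar z(x')|\le c|x-x'|^{1-4s}$ for all $x,x'\in\R^n$.
\end{theorem}

\begin{proof}
By \eqref{eq:sys}, $w\in\Lip$. Both $\lambda$ and $\mu\bar z$ are nondecreasing Lipschitz functions of $w$, and their sum is $w$. Hence $|\nabla w|=|\nabla\lambda|+\mu|\nabla\bar z|$ almost everywhere. By (H3) and \eqref{eq:kato},
\[
\|\nabla\lambda\|_{L^1}+\mu\|\nabla\bar z\|_{L^1}=\|\nabla R_\mu(\mu f+\lambda)\|_{L^1}\le\mu\|\nabla f\|_{L^1}+\|\nabla\lambda\|_{L^1}.
\]
This is the first claim. With $t=N^{-2}$, property (H2) now gives
\[
\|E_N\bar z\|^2\le c\,(\bar z,\bar z-e^{-tA}\bar z)=c\int_0^t(\nabla\bar z,\nabla e^{-\tau A}\bar z)\,d\tau\le cN^{-1}\|\nabla\bar z\|_{L^1}\|\bar z\|_{L^\infty},
\]
which proves the second claim. Finally, let $\sigma<1/2$ and $x,x'\in\overline\Omega$. From \eqref{eq:sys}--\eqref{eq:omega}, (H1) and Lemma~\ref{lem:lip} we get
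\[
|\bar z(x)-\bar z(x')|\le[f]\,|x-x'|+c\int_0^\infty\min(\sqrt t,|x-x'|)\,t^{-1-\sigma}dt\le c|x-x'|^{1-2\sigma}.
\]
As $\bar z$ vanishes on $\Gamma$, the estimate extends to $\R^n$.
\end{proof}

\subsection{Regularity of order $3/2$}

In this subsection $s<1/4$. Write $\lambda=\lambda^+-\lambda^-$. The control equals $b$, $a$ and $0$ on $\supp\lambda^+$, $\supp\lambda^-$ and $\R^n\setminus\Omega$, respectively. By Theorem~\ref{thm:BV}, these sets have mutual distances at least $4\rho$, for some $\rho\in(0,1]$ independent of $\mu$. We can therefore treat the two bounds separately. Choose a smooth cutoff $0\le\eta\le1$ with $\|\eta\|_{C^2}\le c$ that equals one within distance $\rho$ of $\supp\lambda^+$ and vanishes beyond distance $2\rho$. Set
\[
\ell=\lambda^+,\qquad m=\eta\,(b-\bar z).
\]
These functions are continuous and nonnegative, and $\ell m=0$. Everything below applies equally to $\lambda^-$ and $\bar z-a$.

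The counterpart of $\psi(A)$ on $\R^n$ is
\[
\LL v(x)=\int_0^\infty(v-G_tv)(x)\,\omega_\mu(t)\,dt=\int_{\R^n}\big(v(x)-v(x+y)\big)K(y)\,dy .
\]
Its symbol is $\psi(|\xi|^2)$, and $K$ is even, nonnegative and integrable. By \eqref{eq:omega}, the integral of $K$ over $\{|y|>\operatorname{diam}\Omega+2\}$ is at least some $\kappa_1>0$ independent of $\mu$.

\begin{lemma}\label{lem:g}
The function $g=\LL\ell-m$ satisfies $\|g\|_{C^2(\R^n)}\le c$.
\end{lemma}

\begin{proof}
Since $\lambda=\ell$ within distance $\rho$ of $\supp\eta$, \eqref{eq:sys} gives
\[
g=\eta\,(R_\mu f-b)+\eta\int_0^\infty(e^{-tA}\lambda-G_t\ell)\,\omega_\mu\,dt-(1-\eta)\int_0^\infty G_t\ell\;\omega_\mu\,dt .
\]
The last two terms are bounded in $C^2$ by (H4) and \eqref{eq:omega}. For the first, let $F$ be a bounded Lipschitz extension of $Au_d$ to $\R^n$. For $t\le1$ we apply (H4) to $e^{-tA}Au_d-G_tF$ and use $\|G_tF\|_{C^2}\le ct^{-1/2}$. For $t\ge1$ we use interior estimates and exponential decay. This gives
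\[
\|e^{-tA}Au_d\|_{C^2(\supp\eta)}\le c\,t^{-1/2}e^{-c_0t}.
\]
By \eqref{eq:f}, $e^{-\tau A}f$ is bounded in $C^2(\supp\eta)$ uniformly in $\tau\ge0$. So is its average $R_\mu f$.
\end{proof}

The next estimate replaces all assumptions on the boundary of the active set. For a given $y\in\R^n$ we write $v_\pm=v(\cdot\pm y)$ and $D_y^2v=v_++v_--2v$.

\begin{lemma}[shifted complementarity]\label{lem:shift}
For $|y|\le1$,
\begin{equation}\label{eq:shift}
\Phi(y):=\int_{\R^n}m(x)\,\ell(x+y)\,dx\le c|y|^3,\qquad (\LL D_y^2\ell,D_y^2\ell)\le c|y|^3 .
\end{equation}
\end{lemma}

\begin{proof}
Let $W=D_y^2\ell$. It is supported in $\Omega_1=\overline\Omega+\overline{B_1(0)}$ and has integral zero.

\emph{Step 1.} Suppose that $W$ has a negative minimum at $x_0$. Then $\ell(x_0)>0$, so $m(x_0)=0$, and
\[
-c|y|^2\le D_y^2m(x_0)+D_y^2g(x_0)=\LL W(x_0)\le\kappa_1W(x_0).
\]
Together with $\int W=0$, this shows
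\begin{equation}\label{eq:semi}
W\ge-c|y|^2,\qquad \|W\|_{L^1}\le c|y|^2 .
\end{equation}

\emph{Step 2.} Let $v=\ell_+-\ell$. Where $v>0$ we have $m_+=0$, and where $v<0$ we have $m=0$. At each point there is therefore a number $\theta\in[-1,1]$ with $\theta v=|v|$ and $\theta(m_+-m)=-|m_+-m|$. Since $K\ge0$,
\[
\LL|v|\le\theta\,\LL v\le-|m_+-m|+c_1|y|,\qquad c_1=\|\nabla g\|_{L^\infty}.
\]
Thus $Y:=c_1|y|-|m_+-m|-\LL|v|$ is nonnegative. The function $\LL|v|$ has integral zero and is nonpositive outside $\Omega_1$. Hence $\int_{\Omega_1}Y\le c|y|$, and \eqref{eq:semi} gives $-(W,Y)\le c|y|^3$. On the other hand, $\int W=0$ and the symmetry of $\LL$ give
\[
-(W,Y)=(W,|m_+-m|)+(D_y^2m+D_y^2g,|v|).
\]
By Lemmas~\ref{lem:lip} and \ref{lem:g}, the term containing $g$ is $O(|y|^3)$. Adding the same estimate for $-y$, we obtain $\int X\le c|y|^3$, where
\[
X=\big(|m_+-m|+|m_--m|\big)D_y^2\ell+\big(|\ell_+-\ell|+|\ell_--\ell|\big)D_y^2m .
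\]

\emph{Step 3.} At a point where $m=0$,
\[
X=2(m_++m_-)\big((\ell_+-\ell)^++(\ell_--\ell)^+\big)\ge2m_-(\ell_+-\ell).
\]
At a point where $\ell=0$, the same calculation gives $X\ge2\ell_+(m_--m)$. Every point is of one of these two kinds, so $X\ge2(m_-\ell_+-m_-\ell-m\ell_+)$ everywhere. Integration yields
\[
\Phi(2y)\le2\Phi(y)+c|y|^3 .
\]
Moreover, $0\le\Phi(y)\le(m,W)\le c|y|^2$ by \eqref{eq:semi}, so $2^j\Phi(2^{-j}y)\to0$. Iteration gives $\Phi(2y)\le c\sum_{j\ge0}2^j|2^{-j}y|^3$. This proves the first estimate, even for $|y|\le2$. Finally,
\[
(\LL W,W)=(m,D_y^2W)+(D_y^2g,W)\le\Phi(2y)+\Phi(-2y)+c|y|^4 .\qedhere
\]
\end{proof}

Fix an even mollifier $\phi\ge0$ supported in $B_1(0)$, and set $\phi_h=h^{-n}\phi(\cdot/h)$.

\begin{theorem}[regularity of order $3/2$]\label{thm:reg}
Let Assumption~\ref{ass} hold with $s<1/4$. Then
\[
\|\bar u\|_{\B^{3/2}}+\|\bar z\|_{\B^{3/2-2s}}+\sqrt\mu\,\|\bar z\|_{\B^{3/2}}\le c .
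\]
Moreover, for $0<h\le\rho$,
\begin{equation}\label{eq:moll}
\|\lambda^\pm-\phi_h*\lambda^\pm\|+h^2\|\Delta(\phi_h*\lambda^\pm)\|\le c\,h^{3/2}\big(h^{2s}+\sqrt\mu\big).
\end{equation}
\end{theorem}

\begin{proof}
By Plancherel's theorem, the second estimate in \eqref{eq:shift} reads
\[
\int_{\R^n}\psi(|\xi|^2)\sin^4(y\cdot\xi/2)\,|\hat\ell(\xi)|^2d\xi\le c|y|^3 .
\]
We sum this over the $n$ coordinate vectors $y$ of length $1/N$. Since $\psi$ is increasing and $1/\psi(N^2)=N^{-4s}+\mu$, we get
\[
\|\hat\ell\|_{L^2(N\le|\xi|\le2N)}\le cN^{-3/2}\big(N^{-2s}+\sqrt\mu\big),\qquad N\ge1 .
\]
The two Fourier multipliers in \eqref{eq:moll} are bounded by $c\min(1,h^2|\xi|^2)$. Because $3/2+2s<2$, summation over dyadic $N$ proves \eqref{eq:moll}. The region $|\xi|\le1$ contributes only $ch^2$.

The mollified functions lie in $C_c^\infty(\Omega)$. Taking $h=1/N$, we find
\[
\|E_N\lambda\|\le\|\lambda-\phi_h*\lambda\|+N^{-2}\|A(\phi_h*\lambda)\|\le cN^{-3/2}\psi(N^2)^{-1/2}
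\]
for $N\ge1/\rho$. For $1\le N\le1/\rho$ the resulting bound follows from $\|\lambda\|\le c$. Since $\psi(4N^2)\le4\psi(N^2)$, a dyadic sum shows that $v=\psi(A)^{1/2}\lambda$ is bounded in $\B^{3/2}$. By \eqref{eq:sys},
\[
\bar u=R_\mu u_d-A^{-s}\psi(A)^{1/2}v,\qquad \sqrt\mu\,\bar z=\sqrt\mu A^sR_\mu u_d-\sqrt\mu\,\psi(A)^{1/2}v .
\]
The four functions of $A$ that act here on $u_d$ and $v$ are bounded by one, and $u_d\in D(A)$. This bounds $\bar u$ and $\sqrt\mu\,\bar z$ in $\B^{3/2}$. The remaining bound follows from $\bar z=A^s\bar u$.
\end{proof}

\section{A priori error estimates}\label{sec:err}

\subsection{Discretization of the state equation}

Let $\{\mathcal T_h\}$ be a quasi-uniform family of conforming simplicial meshes with maximal element diameter $h\le h_0$. Here $h_0$ is small and independent of $\mu$. Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions. We denote by $P_h$ the $L^2$ projection onto $V_h$, by $I_h$ the nodal interpolant, and by $A_h$ the Galerkin Laplacian.

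The Balakrishnan formula is
\begin{equation}\label{eq:bal}
\Lambda^{-s}=\frac{\sin\pi s}{\pi}\int_0^\infty\frac{\nu^{-s}}{\nu+\Lambda}\,d\nu .
\end{equation}
As in \cite{DKRS}, let $S_h=r_k(A_h)P_h$, where $r_k(\Lambda)$ is the sinc quadrature of \eqref{eq:bal} with step $k$. We require
\begin{equation}\label{eq:quad}
|r_k(\Lambda)-\Lambda^{-s}|\le h^2\qquad\text{on the spectrum of }A_h .
\end{equation}
The quadrature error decays exponentially in $1/k$, uniformly for $\Lambda$ bounded away from zero \cite{BP,BLP}. Hence \eqref{eq:quad} holds if $k$ is a small multiple of $1/|\ln h|$.

The following lemma is a Besov version of the estimates in \cite{BP}.

\begin{lemma}\label{lem:Sh}
For $0<r<2-2s$,
\[
\|(S-S_h)v\|\le ch^{2s}\|v\|,\qquad \|(S-S_h)v\|\le ch^{r+2s}\|v\|_{\B^r},\qquad \|P_hv\|\le ch^{-2s}\|S_hv\| .
\]
\end{lemma}

\begin{proof}
The third estimate follows from \eqref{eq:quad} and $\|A_h\|\le ch^{-2}$. In the other two we may replace $S_h$ by $A_h^{-s}P_h$. Let $\Pi_h$ be the Ritz projection and $v_\nu=(\nu+A)^{-1}v$. From $A_h\Pi_h=P_hA$ we obtain
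\[
v_\nu-(\nu+A_h)^{-1}P_hv=(I-P_h)v_\nu+A_h(\nu+A_h)^{-1}(P_h-\Pi_h)v_\nu .
\]
The norm of this difference is thus at most $\min(2\|v\|/\nu,\,ch^2\|Av_\nu\|)$. Inserting this in \eqref{eq:bal} and using $\|Av_\nu\|\le\|v\|$ gives the first estimate. If $E_Nv=0$, then $\|Av_\nu\|\le N^2(\nu+N^2)^{-1}\|v\|$, and we get the bound $ch^2N^{2-2s}\|v\|$ instead. For general $v$ we apply this bound to the dyadic spectral pieces of $v-E_{1/h}v$, and the first estimate to $E_{1/h}v$. Summation proves the second estimate.
\end{proof}

\subsection{Variational discretization}

The discrete control $\bar z_h$ minimizes
\begin{equation}\label{eq:Jh}
\frac12\|S_hz-u_d\|^2+\frac\mu2\|z\|^2
\end{equation}
over $Z_{ad}$, and $\bar u_h=S_h\bar z_h$. For $\mu=0$ the minimizer need not be unique, but $\bar u_h$ and $P_h\bar z_h$ are. Put
\[
q=u_d-\bar u,\qquad e=\bar z_h-\bar z,\qquad \|e\|_h^2=\|S_he\|^2+\mu\|e\|^2 .
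\]
Recall that $Sq=w=\lambda+\mu\bar z$. Discrete optimality, tested with $\bar z$, gives $(S_h(u_d-\bar u_h)-\mu\bar z_h,e)\ge0$. Hence
\begin{equation}\label{eq:basic}
\|e\|_h^2\le(S_hq-\mu\bar z,e)+\|(S-S_h)\bar z\|\,\|e\|_h .
\end{equation}
The triangle inequality and Lemma~\ref{lem:Sh} also give
\begin{equation}\label{eq:tri}
\|\bar u-\bar u_h\|\le\|(S-S_h)\bar z\|+\|e\|_h,\qquad
\|\bar z-P_h\bar z_h\|\le\|\bar z-P_h\bar z\|+ch^{-2s}\|e\|_h .
\end{equation}
By \eqref{eq:split}, $\|v-P_hv\|\le ch^r\|v\|_{\B^r}$ for $0<r<2$.

\begin{theorem}[error estimates for $s<1/4$]\label{thm:small}
Let Assumption~\ref{ass} and \eqref{eq:quad} hold, and let $s<1/4$. Then
\[
\|\bar u-\bar u_h\|+\sqrt\mu\,\|\bar z-\bar z_h\|\le c\,\frac{h^{3/2+2s}}{h^{2s}+\sqrt\mu},\qquad
\|\bar z-P_h\bar z_h\|\le c\,h^{3/2-2s}.
\]
\end{theorem}

\begin{proof}
Let $\delta=h^{3/2}\min(1,h^{2s}\mu^{-1/2})$. Theorem~\ref{thm:reg} and Lemma~\ref{lem:Sh}, used with $r=3/2-2s$ and $r=3/2$, give
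\[
\|(S-S_h)\bar z\|\le c\delta,\qquad \|(S-S_h)q\|\le ch^{3/2+2s}.
\]
In view of \eqref{eq:basic} and \eqref{eq:tri}, it suffices to prove
\begin{equation}\label{eq:goal}
(S_hq-\mu\bar z,e)\le c\delta\|e\|_h+c\delta^2 .
\end{equation}
If $\mu\ge h^{4s}$, we write $S_hq-\mu\bar z=(S_h-S)q+\lambda$. Then \eqref{eq:goal} follows from $\|e\|\le\mu^{-1/2}\|e\|_h$ and $(\lambda,e)\le0$.

Now let $\mu\le h^{4s}$, so that $\delta=h^{3/2}$. Define $\lambda_h^\pm=I_h(\phi_h*\lambda^\pm)$ and $\lambda_h=\lambda_h^+-\lambda_h^-$. By \eqref{eq:moll}, $\|\lambda-\lambda_h\|\le ch^{3/2+2s}$. We decompose
\[
S_hq-\mu\bar z=P_h\big((S_h-S)q+\lambda-\lambda_h\big)+\mu(P_h\bar z-\bar z)+\lambda_h .
\]
Tested with $e$, the first term is at most $ch^{3/2+2s}\|P_he\|\le ch^{3/2}\|e\|_h$. By Theorem~\ref{thm:reg}, the second is at most $ch^{3/2}\sqrt\mu\,\|e\|$. For the third, observe that
\begin{equation}\label{eq:avg}
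0\le\lambda_h^+(x)\le ch^{-n}\int_{|y|\le2h}\lambda^+(x+y)\,dy .
\end{equation}
If $2h\le\rho$, then $m=b-\bar z$ wherever the right-hand side is nonzero. Since $e\le b-\bar z$, Lemma~\ref{lem:shift} gives
\[
(\lambda_h^+,e)\le(\lambda_h^+,b-\bar z)\le c\sup_{|y|\le2h}\Phi(y)\le ch^3 .
\]
In the same way $-(\lambda_h^-,e)\le(\lambda_h^-,\bar z-a)\le ch^3$. This proves \eqref{eq:goal}.
\end{proof}

For $s>1/4$ the two active sets need not stay apart as $\mu\to0$. We then approximate $w$ itself, by an interpolant whose error remains controlled after composition with an arbitrarily steep monotone function.

\begin{lemma}[interquartile interpolation]\label{lem:M}
There is a nonlinear map $M_h:L^2(\Omega)\to V_h$ such that $\|v-M_hv\|\le ch^r\|v\|_{\B^r}$ for $0<r<2$. If $\beta:\R\to[a,b]$ is continuous and nondecreasing and $\beta(v)\in W^{1,1}_0(\Omega)$, then
\[
\|\beta(M_hv)-\beta(v)\|_{L^1(\Omega)}\le ch\big(1+\|\nabla\beta(v)\|_{L^1(\Omega)}\big),
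\]
with $c$ independent of $\beta$.
\end{lemma}

\begin{proof}
For each interior vertex $x_i$, choose a ball $B_i\subset\Omega$ centred at $x_i$ with radius comparable to $h$. Let $v_i^*:(0,1)\to\R$ be the nondecreasing rearrangement of $v|_{B_i}$ with respect to normalized Lebesgue measure. Define
\[
M_hv(x_i)=2\int_{1/4}^{3/4}v_i^*(\tau)\,d\tau .
\]
Rearrangement is a contraction in $L^1$, so
\[
|M_hv(x_i)-M_h\tilde v(x_i)|\le2|B_i|^{-1}\|v-\tilde v\|_{L^1(B_i)} .
\]
As the balls have bounded overlap, $\|M_hv-M_h\tilde v\|\le c\|v-\tilde v\|$. The values of an affine function on $B_i$ are distributed symmetrically about its value at $x_i$, so the nodal functional reproduces that value. For $v\in D(A)$, the Bramble--Hilbert lemma therefore gives $|M_hv(x_i)-v(x_i)|\le ch^{2-n/2}|v|_{H^2(B_i)}$. Comparing $M_hv$ with $I_hv$, we get $\|v-M_hv\|\le ch^2\|Av\|$. The first claim now follows from \eqref{eq:split}.

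Let $z=\beta(v)$, so that $z_i^*=\beta(v_i^*)$. Then $\beta(M_hv(x_i))$ lies between $z_i^*(1/4)$ and $z_i^*(3/4)$. For every number $z_0$, monotonicity of $z_i^*$ implies
\[
|\beta(M_hv(x_i))-z_0|\le4|B_i|^{-1}\|z-z_0\|_{L^1(B_i)} .
\]
Consider an element $T$ without boundary vertices. On $T$, the function $\beta(M_hv)$ lies between its smallest and largest vertex values. Let $B_T$ be a ball of radius $ch$ containing $T$ and the balls of its vertices, and let $z_0$ be the mean of $z$ over $B_T$. Poincar\'e's inequality gives
\[
\|\beta(M_hv)-z\|_{L^1(T)}\le c\|z-z_0\|_{L^1(B_T)}\le ch\|\nabla z\|_{L^1(B_T)} .
\]
The remaining elements have total measure at most $ch$, and there the integrand is at most $b-a$. Summation completes the proof.
\end{proof}

\begin{theorem}[error estimates for $1/4\le s<1/2$]\label{thm:large}
Let Assumption~\ref{ass} and \eqref{eq:quad} hold, and let $s\ge1/4$. Set $\gamma=\min(1/2+2s,\,2-2s-\varepsilon)$ with $\varepsilon>0$ small. Then
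\[
\|\bar u-\bar u_h\|+\sqrt\mu\,\|\bar z-\bar z_h\|\le ch^\gamma,\qquad \|\bar z-P_h\bar z_h\|\le ch^{\gamma-2s}.
\]
For $s<3/8$ one can take $\gamma=1/2+2s$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:BV}, $\bar z$, $q$ and $w$ are bounded in $\B^{1/2}$, $\B^\gamma$ and $\B^{\gamma+2s}$, respectively. Put $w_h=M_hw$ and $\zeta=\proj_{[a,b]}(w_h/\mu)$. Lemmas~\ref{lem:Sh} and \ref{lem:M} give
\[
\|(S-S_h)\bar z\|\le ch^\gamma,\qquad \|w-S_hq\|+\|w-w_h\|\le ch^{\gamma+2s}.
\]
Lemma~\ref{lem:M} and the variation bound also give $\|\zeta-\bar z\|^2\le(b-a)\|\zeta-\bar z\|_{L^1}\le ch$.

The function $\zeta$ maximizes $z\mapsto(w_h-\mu\bar z,z-\bar z)-\frac\mu2\|z-\bar z\|^2$ over $Z_{ad}$. Using this and then \eqref{eq:VI}, we obtain
\[
(w_h-\mu\bar z,e)-\frac\mu2\|e\|^2\le(w_h-\mu\bar z,\zeta-\bar z)\le(w_h-w,\zeta-\bar z)\le ch^{\gamma+2s+1/2}\le ch^{2\gamma}.
\]
Since $S_hq-w_h\in V_h$, we also have
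\[
(S_hq-w_h,e)\le ch^{\gamma+2s}\|P_he\|\le ch^\gamma\|e\|_h .
\]
Inserting both estimates in \eqref{eq:basic} yields $\|e\|_h\le ch^\gamma$. Now apply \eqref{eq:tri}.
\end{proof}

\subsection{A fully discrete scheme}

Let $Q_h$ be the $L^2$ projection onto the piecewise constant functions. In this subsection $\bar z_h$ minimizes \eqref{eq:Jh} over the piecewise constant elements of $Z_{ad}$, and again $\bar u_h=S_h\bar z_h$.

\begin{theorem}[piecewise constant controls]
Let Assumption~\ref{ass} and \eqref{eq:quad} hold, and let $s<1/4$. Then
\[
\|\bar u-\bar u_h\|+\sqrt\mu\,\|Q_h\bar z-\bar z_h\|\le ch^{1+2s},\qquad \|\bar z-P_h\bar z_h\|\le ch .
\]
\end{theorem}

\begin{proof}
Put $e=\bar z_h-Q_h\bar z$. We test the discrete optimality condition with $Q_h\bar z$ and use $(Q_h\bar z,e)=(\bar z,e)$. This gives
\[
\|e\|_h^2\le(S_hq-\mu\bar z,e)+\|\bar u-S_hQ_h\bar z\|\,\|e\|_h .
\]
The proof of \eqref{eq:goal} used the form of $e$ only to bound $(\lambda,e)$ and $(\lambda_h,e)$. For $v\in\{\lambda^+,\lambda_h^+\}$, the function $Q_hv$ also obeys the bound \eqref{eq:avg}. Hence
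\[
(v,e)\le(v,b-Q_h\bar z)=(Q_hv,b-\bar z)\le ch^3 .
\]
The negative parts are treated in the same way. Thus $(S_hq-\mu\bar z,e)\le ch^{3/2}\|e\|_h+ch^3$.

Since $3/2-2s>1$, Theorem~\ref{thm:reg} gives $\|\bar z-Q_h\bar z\|\le ch$. Interpolation between $L^2$ and $H^1_0$ shows that $\|(I-Q_h)S\|\le ch^{2s}$ in the operator norm of $L^2$. By Lemma~\ref{lem:Sh}, the same bound holds for $(I-Q_h)S_h$, and hence for its adjoint $S_h(I-Q_h)$. Therefore
\[
\|\bar u-S_hQ_h\bar z\|\le\|(S-S_h)\bar z\|+ch^{2s}\|\bar z-Q_h\bar z\|\le ch^{1+2s}.
\]
It follows that $\|e\|_h\le ch^{1+2s}$ and $\|P_he\|\le ch$. The triangle inequality gives both claims.
\end{proof}

\section{Examples and lower bounds}\label{sec:low}

We construct unregularized problems with known solutions. In this section $(-\Delta)^\alpha$ denotes the fractional Laplacian on $\R^n$.

\begin{lemma}[construction of targets]\label{lem:target}
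Let $z\in Z_{ad}$ and $w\in H^{2\sigma}(\R^n)\cap L^\infty(\R^n)$ have compact support in $\Omega$. Suppose that $z=b$ where $w>0$, that $z=a$ where $w<0$, and that $z+(-\Delta)^\sigma w$ is smooth in $\Omega$. Then $u_d=Sz+A^sw$ satisfies Assumption~\ref{ass}, and $z$ is the optimal control for $\mu=0$. The optimal state satisfies
\begin{equation}\label{eq:sing}
\Delta\big(\bar u+(-\Delta)^sw\big)\in L^\infty_{\mathrm{loc}}(\Omega).
\end{equation}
\end{lemma}

\begin{proof}
By interpolation, $w\in D(A^\sigma)$. Optimality follows from $S(u_d-Sz)=w$ and \eqref{eq:VI}. For $\alpha\in\{s,\sigma\}$, the function
\[
A^\alpha w-(-\Delta)^\alpha w=c_\alpha\int_0^\infty(G_tw-e^{-tA}w)\,t^{-1-\alpha}dt
\]
is smooth in $\Omega$ by (H4). In particular, $f=z+A^\sigma w$ is smooth in $\Omega$.

Let $\chi\in C_c^\infty(\Omega)$ equal one near the supports of $z$ and $w$, and put $V(t)=(1-\chi)e^{-tA}w$. Then
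\[
f=\chi f-c_\sigma\int_0^\infty V(t)\,t^{-1-\sigma}dt,\qquad
V'+AV=2\nabla\chi\cdot\nabla e^{-tA}w+(\Delta\chi)e^{-tA}w,\qquad V(0)=0 .
\]
The right-hand side of the differential equation has fixed compact support in $\Omega$. By (H4), each of its spatial derivatives is bounded uniformly in $t$. Duhamel's formula therefore gives $\|A^jV(t)\|\le c_j\min(1,t)$ for every $j$. Thus $f$ and $u_d=Sf$ lie in the domain of every power of $A$. In particular $A^2u_d\in L^\infty(\Omega)$, and (H2) gives $Au_d=\int_0^\infty e^{-tA}A^2u_d\,dt\in\Lip$. Finally, \eqref{eq:sing} follows from $\bar u=u_d-A^sw$.
\end{proof}

\begin{theorem}[lower bounds]\label{thm:low}
Let $\gamma=3/2$ if $0<s\le1/4$, and $\gamma=1/2+2s$ if $1/4<s<1/2$. For all $\Omega$ and $a<0<b$ as above, there is a target satisfying Assumption~\ref{ass} whose optimal state for $\mu=0$ obeys
\[
\inf_{v_h\in V_h}\|\bar u-v_h\|\ge c\,h^\gamma,\qquad c>0,
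\]
on every quasi-uniform family of meshes, for all small $h$. For this target and either discretization,
\[
\sup_{0<\mu\le1}\|\bar u-\bar u_h\|\ge c\,h^\gamma .
\]
If $s>1/4$, the optimal control for $\mu=0$ jumps from $b$ to $a$ across a sphere.
\end{theorem}

\begin{proof}
After a translation, $\Omega$ contains the closure of a ball $B=B_R(0)$. Write $d=|x|-R$. All cutoffs below belong to $C_c^\infty(\Omega)$ and take values in $[0,1]$. We construct solutions with
\begin{equation}\label{eq:blow}
\Delta\bar u\ge c\,d^{\gamma-5/2}\qquad\text{for all small }d>0 .
\end{equation}

\emph{The case $s\le1/4$.} Let $w=\varepsilon(R^2-|x|^2)_+^{1+\sigma}$, which belongs to $C^{1,\sigma}(\R^n)\cap H^{2\sigma}(\R^n)$. By Dyda's formula \cite{Dy}, $(-\Delta)^\sigma w$ agrees in $B$ with the polynomial
\[
Q(x)=\varepsilon C_{n,\sigma}\big(R^2-(1+2\sigma/n)|x|^2\big),\qquad C_{n,\sigma}>0 .
\]
The function $(-\Delta)^\sigma w$ is radial and continuous. Outside $\overline B$ it equals $-c\int_Bw(y)|x-y|^{-n-2\sigma}dy$, which increases with $|x|$, whereas $Q$ decreases. Hence $m=(-\Delta)^\sigma w-Q$ is nonnegative and vanishes on $B$.

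Take a cutoff $\eta$ equal to one near $\overline B$, and set $z=\eta(b-m)$. For small $\varepsilon$ we have $0\le z\le b$. The function $z+(-\Delta)^\sigma w$ equals $b+Q$ near $\overline B$ and is smooth elsewhere, so Lemma~\ref{lem:target} applies. For small $d>0$,
\[
-\Delta(-\Delta)^sw(x)=c\int_B\frac{w(y)}{|x-y|^{n+2s+2}}\,dy\ge c\,d^{1+\sigma}d^{-2s-2}=c\,d^{-1}.
\]
Here we kept only a ball of radius $d$ whose centre lies in $B$ at distance $2d$ from $\partial B$ and $3d$ from $x$. Together with \eqref{eq:sing}, this proves \eqref{eq:blow}.

\emph{The case $s>1/4$.} Let $U=(-\Delta)^{-\sigma}1_B$ be the Riesz potential of $1_B$. It is radial and smooth away from $\partial B$. Since $1<2\sigma<n$, it is also Lipschitz. Denote its value on $\partial B$ by $U_R$. Choose cutoffs with $\chi=1$ near $\overline B$ and $\eta=1$ on $\supp\chi$, and set
\[
w=\chi\,\big(M(R^2-|x|^2)-(b-a)(U-U_R)\big),\qquad z=a\eta+(b-a)1_B .
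\]
Because $U$ is Lipschitz, the bracket has the sign of $R-|x|$ if $M$ is large. The function $w+(b-a)U$ is smooth with bounded derivatives of all orders. Hence $z+(-\Delta)^\sigma w$ is smooth. Since $w$ has compact support and $(-\Delta)^\sigma w$ is bounded, we also have $w\in H^{2\sigma}(\R^n)$. So Lemma~\ref{lem:target} applies. Up to a smooth function, $-(-\Delta)^sw$ equals $(b-a)(-\Delta)^{-s}1_B$. For small $d>0$,
\[
\Delta(-\Delta)^{-s}1_B(x)=c\int_B|x-y|^{2s-n-2}dy\ge c\,d^{2s-2}.
\]
This proves \eqref{eq:blow} in the second case.

\emph{Approximation.} At least $ch^{1-n}$ elements $T$ meet the sphere $\{d=2h\}$, and each of them lies in $\{h\le d\le3h\}$. On each such element choose $0\le\varphi_T\in C_c^\infty(\operatorname{int}T)$ with $\int\varphi_T\ge ch^n$ and $\|\Delta\varphi_T\|\le ch^{n/2-2}$. Every $v_h\in V_h$ is affine on $T$, so \eqref{eq:blow} gives
\[
c\,h^{n+\gamma-5/2}\le(\Delta\bar u,\varphi_T)=(\bar u-v_h,\Delta\varphi_T)\le c'h^{n/2-2}\|\bar u-v_h\|_{L^2(T)} .
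\]
Squaring and summing over these elements yields $\|\bar u-v_h\|\ge ch^\gamma$. Since $S$ is compact, the optimal states converge in $L^2(\Omega)$ as $\mu\to0$. This gives the bound for the supremum over $\mu$.
\end{proof}

\end{document}
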